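# Coherence, Confidentiality and Randomness in the Permutation-Invariant Quantum Erasure Broadcast Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

A sender transmits a block of $k$ qudits. A random subset reaches the primary receiver and a disjoint subset reaches a third party. The law of the subsets is arbitrary apart from permutation invariance, so the channel is in general neither degradable nor antidegradable. For prime-power qudit dimension $q\ge k$, we determine the capacity region for public, private and confidential messages as an explicit polyhedron. If every qudit reaches one of the two receivers, we also determine the full trade-off with the encoder's dummy randomness, and the quantum capacity. In that case one function of the erasure statistics governs secrecy. The quantum capacity is its largest rise, the private capacity is its largest sum of two disjoint rises, and randomness pays for the fall between them. For smaller prime powers, including qubits, the formulas hold to within six bits per block. An example shows that the randomness formula can fail when qudits are lost. Finally, we obtain the quantum capacity and the secrecy–randomness trade-off of every block-fading pure-loss optical channel with fading known to the receivers, to leading order for few photons per mode and many photons per block.

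## I. Introduction

Suppose that Alice wants to reach Bob over a channel that is overheard by Charlie. Wyner [1] showed that she can keep her message secret by randomizing her choice of codeword. Csiszár and Körner [2] added a public message for both receivers and removed the assumption that Charlie's channel is degraded. Both works treat the encoder's random numbers as free. Bloch and Kliewer [3] began to charge for them. Watanabe and Oohama [4] then found the classical trade-off between the dummy randomness and three messages: a public one, a private one that need not be secret, and a confidential one.

Salek, Hsieh and Fonollosa [5] posed this problem for quantum broadcast channels. Their asymptotic region involves an optimization over arbitrarily many channel uses, as do the formulas for the private and quantum capacities [6], [7]. Such formulas can be evaluated for degradable channels [8], but there the two capacities coincide [9]. They can differ in general [10], [11], [12], and [13] compares them in a broadcast setting. Channels on which they differ are necessarily non-degradable, and exact solutions for such channels are rare.

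The erasure channel is the simplest model of loss. Its capacities are known for independent erasures [14]. Mamindlapally and Winter [15] studied the trade-off between bits, qubits and entanglement both for independent erasures and for a fixed number of erasures. All these channels are degradable or antidegradable. Under burst loss or fading, however, the number of erasures in a block may have any distribution. Then neither receiver need dominate the other. Other modifications of the erasure channel are known to have non-additive coherent information [16], [17].

In this work we allow every permutation-invariant erasure law on $k$ qudits. For prime-power dimension $q\ge k$ we obtain the following.

1. With unlimited randomness, the region of public, private and confidential rates is given by a finite linear program.
2. If no qudit is lost to the environment, the same is true of the four-dimensional region that includes the dummy randomness. The quantum capacity $Q$ and the private capacity $P$ then have closed forms. They satisfy $Q\le P\le 2Q$, and a sign condition decides whether $P>Q$.
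3. The randomness formula fails for some channels that do lose qudits.

For smaller prime powers the error in the first two statements is at most six bits, whatever $k$ is. This uniformity lets us treat slowly fading optical links in the photon-starved limit. Recent work on fading concerns mixtures of single-mode loss channels [18], Haar-random multimode attenuators [19] and two-way assistance [20]. To our knowledge, the capacities found here were not known outside the degradable and antidegradable cases.

Four qubits already show the effect. Suppose that Bob receives all four with probability $2/5$ and a random one otherwise, while Charlie receives the rest. Then $Q=2/5$, and with $R$ random bits per block the confidential capacity is exactly $\min\{2/5+R,\,4/5\}$.

Several ingredients come from earlier work. The converse uses the sum identity of [2], averaged over both orders of the channel uses as in the additivity proofs for symmetric side channels [21], [9]. The analysis of averaged entropies by strong subadditivity and weak monotonicity goes back to Pippenger [22]; see also [23], [15]. Our main observation is that the two conditioning systems produced by the two orders are disjoint. Their average therefore obeys the constraints of an *unconditioned* state, and nested polynomial codes [24] on a single block reproduce it exactly.

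The direct part uses coset coding [25] and stores classical messages in syndromes, in the spirit of Gottesman's schemes with two classical bits per qubit [26]. Replacing random choices by superpositions is Devetak's idea [6]. The resulting randomness rate is a coherent information, as in the soft-covering theorem of Atif, Pradhan and Winter [27].

Section II collects definitions, and Section III states the task and the results. Sections IV and V prove achievability and the converse. Section VI treats the optical limit, and Section VII concludes. Auxiliary proofs are in the appendices.

## II. Miscellaneous Definitions

Logarithms are binary, $x^+=\max\{x,0\}$ and $[k]=\{1,\dots,k\}$. We write $H$ for the von Neumann entropy and $A_X$ for the systems at a set $X$ of positions. For disjoint systems of finite entropy we use strong subadditivity, weak monotonicity and the Araki–Lieb inequality:

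$$H(A|EF)\le H(A|E),\qquad H(A|E)+H(A|F)\ge0,\qquad H(E)-H(F)\le H(EF).$$

All three remain valid when conditioned on a common classical variable.

We recall the stabilizer formalism [28]. Let $q$ be a prime power. The Weyl operators on $\nu$ qudits are labelled by $\mathbb F_q^\nu\oplus\mathbb F_q^\nu$, with the symplectic form $z\cdot x'-x\cdot z'$. For a subspace $\mathcal G$, let $\mathcal G_X$ consist of its vectors that vanish outside the positions $X$. The space $(\mathcal G^\perp)_X$ is the annihilator of the projection of $\mathcal G$ onto $X$. Hence

$$\dim(\mathcal G^\perp)_X=2|X|-\dim\mathcal G+\dim\mathcal G_{X^c}.\tag{1}$$

Suppose that $\mathcal G$ is isotropic, that is, $\mathcal G\subseteq\mathcal G^\perp$. The phases of its Weyl operators can be chosen so that $W(g+g')=W(g)W(g')$. Fix a nontrivial additive character $\chi$ of $\mathbb F_q$. For a linear functional $y$ on $\mathcal G$, called a syndrome, put

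$$\rho(\mathcal G,y)=q^{-\nu}\sum_{g\in\mathcal G}\chi(y(g))\,W(g).$$

This state is maximally mixed on a space of dimension $q^{\nu-\dim\mathcal G}$. Tracing out $X^c$ removes every term outside $\mathcal G_X$. We therefore have the following facts.

- **(S1)** The marginal on $X$ has entropy $(|X|-\dim\mathcal G_X)\log q$.
- **(S2)** Two syndromes give equal marginals on $X$ if they agree on $\mathcal G_X$, and orthogonal marginals otherwise.
- **(S3)** Averaging over all syndromes with a given restriction $y'$ to $\mathcal G'\subseteq\mathcal G$ gives $\rho(\mathcal G',y')$.

The next three lemmas are proved in Appendix A.

**Lemma 1.** Let $\mathcal Z$ be a uniformly random subspace of codimension $c$ in a finite vector space $\mathcal X$ over $\mathbb F_q$. Let $\mathcal Y$ be a fixed subspace of dimension $e$. Then

$$\Pr[\mathcal Z\cap\mathcal Y\ne0]\le\frac{q^{e-c}}{q-1},\qquad \Pr[\mathcal Z+\mathcal Y\ne\mathcal X]\le\frac{q^{c-e}}{q-1},$$

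$$(e-c)^+\le\mathbb E\dim(\mathcal Z\cap\mathcal Y)\le(e-c)^++\frac1{\log q}.$$

**Lemma 2.** Suppose that $0\le\mu_1\le\dots\le\mu_k$ and that $\mu_j+\mu_{k+1-j}\le2$ for all $j$. For $\theta$ uniform on $(0,1)$, put

$$a=\#\{j:\mu_j\le\theta\},\qquad a'=\#\{j:\mu_j\le2-\theta\}.$$

Then $a+a'\ge k$, and $\mu_j=\Pr[a<j]+\Pr[a'<j]$ for every $j$.

**Definition 1.** Let $F$ be a function on $\{0,\dots,k\}$, or a continuous function on $[0,1]$. For $x_1\le x_2\le x_3\le x_4$ in its domain, put

$$\operatorname{gain}(x)=F(x_2)-F(x_1)+F(x_4)-F(x_3),\qquad \operatorname{fall}(x)=F(x_2)-F(x_3).$$

For $r\ge0$ define

$$\Delta_1(F)=\max_{x_1\le x_4}[F(x_4)-F(x_1)],\qquad \Delta_2(F)=\max_x\operatorname{gain}(x),$$

$$\Lambda_F(r)=\min_{0\le\lambda\le1}\Big\{\lambda r+\max_x\big[\operatorname{gain}(x)-\lambda\operatorname{fall}(x)\big]\Big\},\qquad \Lambda_F(\infty)=\Delta_2(F).$$

**Lemma 3.** The function $\Lambda_F$ is concave, nondecreasing and $1$-Lipschitz. It equals $\Delta_1(F)$ at $r=0$ and $\Delta_2(F)\le2\Delta_1(F)$ for large $r$. On the domain $\{0,\dots,k\}$ the following also hold.

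(a) $\Lambda_F(r)$ is the maximum of $\mathbb E\operatorname{gain}(x)$ over random $x$ with $\mathbb E\operatorname{fall}(x)\le r$.

(b) $\Delta_2(F)>\Delta_1(F)$ if and only if the increments of $F$ have a subsequence with signs $+,-,+$.

## III. Information-Processing Task, Code Definition and Main Results

**Definition 2.** The input of an *erasure broadcast channel* consists of $k$ systems of dimension $q$. The channel draws disjoint sets $S,T\subseteq[k]$, independently of the input and independently in each use. Bob receives $B=(S,A_S)$ and Charlie receives $C=(T,A_T)$. We put $D=[k]\setminus T$, so that $S\subseteq D$. The channel is *permutation-invariant* if the law of $(S,T)$ is. It is *lossless* if $S=D$ always.

Alice knows only the law of the pattern $(S,T)$. In the lossless case Charlie's channel is complementary to Bob's. Channels are permutation-invariant unless we say otherwise.

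**Definition 3.** A code for $n$ uses has independent uniform messages $M_0$ (public), $M_1$ (private) and $M_s$ (confidential), and an independent uniform dummy variable $M_d$. The encoder maps $(m_0,m_1,m_s,m_d)$ to a **pure** input state. Bob estimates $(M_0,M_1,M_s)$ and Charlie estimates $M_0$. The error is the probability that either estimate is wrong. The leakage is

$$\min_{\{\omega_{m_0}\}}\ \mathbb E\,\tfrac12\big\|\rho^{C^n}_{M_0M_s}-\omega_{M_0}\big\|_1,$$

where $\rho^{C^n}_{m_0m_s}$ is Charlie's state averaged over $m_1$ and $m_d$.

The modulator in [5] may emit mixed states, and these supply randomness that is not counted. Requiring pure codewords charges for all of it.

A nonnegative quadruple $(R_0,R_1,R_s,R_d)$ is achievable if some sequence of codes has vanishing error and leakage, asymptotic message rates at least $R_0,R_1,R_s$, and $\limsup\frac1n\log|M_d|\le R_d$. Thus $R_d=0$ permits sublinear randomness. The closure of the achievable set is denoted by $\mathcal R$.

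A *threshold law* is a probability distribution on integers $(a,a',b,b')$ satisfying

$$a\le b\le k,\qquad a'\le b'\le k,\qquad a+a'\ge k.$$

Take the thresholds to be independent of the pattern. For $X\in\{S,T,D\}$ put

$$u_X=\mathbb E\big[(|X|-b)^++(|X|-b')^+\big],\qquad v_X=\mathbb E\big[(|X|-a)^++(|X|-a')^+\big].\tag{2}$$

Let $\mathcal P$ be the set of nonnegative quadruples that satisfy, for some threshold law,

$$R_0\le\min\{u_S,u_T\},\tag{3}$$

$$R_0+R_1+R_s\le v_S-u_S+\min\{u_S,u_T\},\tag{4}$$

$$R_s\le(v_S-u_S)-(v_T-u_T),\tag{5}$$

$$R_d\ge(\mathbb E|T|-v_T)-(\mathbb E|D|-v_D).\tag{6}$$

These are finitely many linear conditions on the rates and the threshold law, so $\mathcal P$ is a polyhedron.

**Theorem 1 (Achievability region).** Let $q$ be a prime power and let $(R_0,R_1,R_s,R_d)\in(\log q)\mathcal P$. If $q\ge k$, this quadruple belongs to $\mathcal R$. For every prime power $q$,

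$$\big(R_0,\ (R_1-2)^+,\ (R_s-4)^+,\ R_d+2\big)\in\mathcal R.$$

**Theorem 2 (Converse region).** For every $q\ge2$, each point of $\mathcal R/\log q$ satisfies (3)–(5) for some threshold law. If the channel is lossless, the law can be chosen to satisfy (6) as well.

**Corollary 1.** Let $q\ge k$ be a prime power. With unlimited randomness, the capacity region in units of $\log q$ is given by (3)–(5). If the channel is lossless, then $\mathcal R=(\log q)\mathcal P$.

For a lossless channel, let $P(R)$ be the largest $R_s$ with $(0,0,R_s,R)\in\mathcal R$. The private capacity of Bob's channel is $P=P(\infty)$. Let $Q$ be its quantum capacity, and define

$$\Phi(j)=\mathbb E\min\{|S|,j\}-\mathbb E\min\{|T|,j\},\qquad j=0,\dots,k.$$

The increments of $\Phi$ are $\Pr[|S|\ge j]-\Pr[|T|\ge j]$.

**Theorem 3 (The price of confidentiality).** Consider a lossless channel with $q$ a prime power. If $q\ge k$, then

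$$Q=P(0)=\Delta_1(\Phi)\log q,\qquad P=\Delta_2(\Phi)\log q,\qquad P(R)=\Lambda_\Phi\Big(\frac R{\log q}\Big)\log q.$$

In particular $P\le2Q$, and $P>Q$ exactly when the increments of $\Phi$ have a subsequence with signs $+,-,+$. If $q<k$, the right-hand sides remain upper bounds. They exceed $Q$ by at most $2$ bits and $P(R)$ by at most $6$ bits.

**Example.** Take a lossless channel with $k\ge3$ in which $|S|=k$ with probability $p>0$, and $|S|=1$ otherwise. The increments of $\Phi$ are

$$p,\ 2p-1,\ \dots,\ 2p-1,\ p.$$

Put $h=(k-2)(1-2p)$ and suppose that $h\ge p$. Then

$$\Lambda_\Phi(r)=p+p\min\{1,r/h\}.$$

For the lower bound, mix the quadruples $(k-1,k-1,k-1,k)$ and $(0,1,k-1,k)$. Their pairs $(\operatorname{fall},\operatorname{gain})$ are $(0,p)$ and $(h,2p)$. For the upper bound, take $\lambda=0$ and $\lambda=p/h$. The sum $\operatorname{gain}-\lambda\operatorname{fall}$ is at most $p$ if it omits an end increment, and at most $2p-\lambda h$ otherwise.

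Hence $P=2Q$. For small $p$, sending $2p$ confidential symbols per block requires almost $k-2$ random symbols.

These two quadruples use only repetition and single-parity-check codes. For even $k$ the binary versions have the orthogonality and the dimensions (7) that Section IV needs. The formula is therefore exact for qubits too. The example in the introduction is $k=4$, $p=2/5$.

Losslessness cannot be dropped from Corollary 1, as Appendix B shows.

**Proposition 1.** For $k=9$ there is a permutation-invariant pattern law such that $\mathcal R\ne(\log q)\mathcal P$ for every prime power $q\ge2^{19}$.

## IV. Achievability

The code has two levels. A pair of nested stabilizer groups is fixed on each block, and the messages are placed in their syndromes by a random linear outer code. Further random stabilizers then reduce the rank of the input without giving Charlie anything new to measure. We first allow an arbitrary inner pair.

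**Lemma 4.** Consider an erasure broadcast channel, not necessarily permutation-invariant, with $q$ a prime power. Take any distribution on nested isotropic subspaces $\mathcal U\subseteq\mathcal V$ of $\mathbb F_q^{2k}$. In place of (2), put $u_X=\mathbb E\dim\mathcal U_X$ and $v_X=\mathbb E\dim\mathcal V_X$. Then every nonnegative quadruple satisfying (3)–(6) lies in $\mathcal R/\log q$. If $R_s=0$, condition (5) is not needed.

*Proof.* Since $v_X\ge u_X$, we can write $R_1=R_1'+R_1''$ with nonnegative parts such that

$$R_0+R_1'\le\min\{u_S,u_T\},\qquad R_1''+R_s\le v_S-u_S.$$

The first part can be sent inside the public message, and by convexity this does not increase the leakage. We may therefore assume that $R_1+R_s\le v_S-u_S$.

Fix $\varepsilon>0$ and set

$$\ell_0=\lfloor n(R_0-\varepsilon)^+\rfloor,\qquad \ell_1=\lfloor n(R_1-\varepsilon)^+\rfloor,\qquad \ell_s=\lfloor n(R_s-2\varepsilon)^+\rfloor,$$

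$$c=\lfloor n(v_S-u_S-\varepsilon)^+\rfloor,\qquad \ell_d=\lceil n(R_d+\varepsilon)\rceil.$$

Then $\ell_1+\ell_s\le c$. If $\ell_s>0$, condition (5) gives $c-\ell_s\ge n(v_T-u_T+\varepsilon)-1$.

Assign inner pairs to the $n$ uses, with frequencies tending to the given distribution. For the rest of this proof, $\mathcal U\subseteq\mathcal V$ denote their direct sums, and $S,T,D$ denote the patterns on all $nk$ positions. By the law of large numbers, $|X|/n$, $\dim\mathcal U_X/n$ and $\dim\mathcal V_X/n$ converge in probability to their single-use means.

**Codebook generation.** We choose a chain

$$\mathcal U_0\subseteq\mathcal U\subseteq\mathcal F\subseteq\mathcal L\subseteq\mathcal M\subseteq\mathcal G.$$

- The space $\mathcal U_0$ is uniformly random of codimension $\ell_0$ in $\mathcal U$.
- The spaces $\mathcal F,\mathcal L,\mathcal M$ form a uniformly random flag between $\mathcal U$ and $\mathcal V$. Their codimensions in $\mathcal V$ are $c$, $c-\ell_s$ and $c-\ell_s-\ell_1$.
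- The space $\mathcal G$ is a uniformly random isotropic subspace of $\mathbb F_q^{2nk}$ that contains $\mathcal M$ and has dimension $\max\{\dim\mathcal M,\ nk-\ell_d\}$.

These dimensions are feasible for large $n$.

**Encoding.** Fix a basis of $\mathcal G$ adapted to the chain. It falls into six groups. Define the syndrome $y$ by giving it the values

$$0,\quad m_0,\quad 0,\quad m_s,\quad m_1,\quad 0$$

on these groups, where $m_0\in\mathbb F_q^{\ell_0}$, $m_s\in\mathbb F_q^{\ell_s}$ and $m_1\in\mathbb F_q^{\ell_1}$. Alice uses $m_d$ to select a vector from an orthonormal basis of the support of $\rho(\mathcal G,y)$. There are at most $q^{\ell_d}$ such vectors.

**Good patterns.** We claim that the following hold with probability tending to one over the code and the pattern.

- **(G1)** $\mathcal U_S+\mathcal U_0=\mathcal U_T+\mathcal U_0=\mathcal U$.
- **(G2)** $\mathcal V_S+\mathcal F=\mathcal V$.
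- **(G3)** Either $\ell_s=0$ or $\mathcal L_T=\mathcal U_T$.
- **(G4)** $\mathcal G_T=\mathcal M_T$.

Condition (G1) is trivial if $\ell_0=0$ and follows from Lemma 1 otherwise. The image of $\mathcal V_X$ in $\mathcal V/\mathcal U$ has dimension $\dim\mathcal V_X-\dim\mathcal U_X$. Applying Lemma 1 in this quotient gives (G2), which is trivial if $c=0$. It also gives (G3).

For (G4), condition on $\mathcal M$ and the pattern, and suppose that $\mathcal G\ne\mathcal M$. Put $w=nk-\dim\mathcal M$. Then $\mathcal G/\mathcal M$ is a uniform isotropic subspace of dimension $w-\ell_d$ in the symplectic space $\mathcal M^\perp/\mathcal M$, which has dimension $2w$. The symplectic group is transitive on nonzero vectors. So each nonzero vector lies in $\mathcal G/\mathcal M$ with probability at most $q^{-w-\ell_d}$.

Condition (G4) can fail only if $\mathcal G/\mathcal M$ contains a nonzero vector from the image of $(\mathcal M^\perp)_T$. That image has dimension $\dim(\mathcal M^\perp)_T-\dim\mathcal M_T$. By (1) and the union bound, the failure probability is at most

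$$q^{\,|T|-|D|+\dim\mathcal M_D-\dim\mathcal M_T-\ell_d}.$$

Let $e=\dim\mathcal V/\mathcal M$. We always have $\dim\mathcal M_T\ge\dim\mathcal V_T-e$. Since $S\subseteq D$, condition (G2) implies $\mathcal V_D+\mathcal M=\mathcal V$, and hence $\dim\mathcal M_D=\dim\mathcal V_D-e$. The exponent is then at most

$$(|T|-\dim\mathcal V_T)-(|D|-\dim\mathcal V_D)-\ell_d.$$

By (6), this is below $-n\varepsilon/2$ with probability tending to one. The claim follows.

**Decoding and probability of error.** By (S2), a receiver who holds the positions $X$ can measure $y$ on $\mathcal G_X$. Under (G1), both receivers thereby learn $y$ on $\mathcal U$, and so learn $m_0$. Bob then knows $y$ on $\mathcal F$. Since $\mathcal F\subseteq\mathcal M\subseteq\mathcal V$, condition (G2) implies $\mathcal M_S+\mathcal F=\mathcal M$. So Bob learns $y$ on $\mathcal M$, and with it $m_s$ and $m_1$.

**Analysis of the secrecy.** There is nothing to prove if $\ell_s=0$. Otherwise fix a set $T$ satisfying (G3) and (G4). By (G4), Charlie holds the marginal of $\rho(\mathcal M,y|_{\mathcal M})$. By (S3), averaging over $m_1$ turns this into the marginal of $\rho(\mathcal L,y|_{\mathcal L})$. By (G3), that marginal depends only on $m_0$. The leakage is therefore at most the probability that (G3) or (G4) fails.

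**Derandomization.** For each $n$, fix a chain for which the probability of a bad pattern is at most its average. The error and the leakage vanish. Letting $\varepsilon\to0$ proves the lemma. ∎

*Proof of Theorem 1.* Suppose first that $q\ge k$. Choose distinct $\alpha_1,\dots,\alpha_k\in\mathbb F_q$ and put $\gamma_j=\prod_{i\ne j}(\alpha_j-\alpha_i)^{-1}$. Define the Reed–Solomon codes

$$\mathcal K(a)=\{(f(\alpha_j))_j:\deg f<k-a\},\qquad \mathcal K'(a)=\{(\gamma_jf(\alpha_j))_j:\deg f<k-a\}.$$

Counting the polynomials that vanish outside $X$ gives

$$\dim\mathcal K(a)_X=\dim\mathcal K'(a)_X=(|X|-a)^+.\tag{7}$$

By Lagrange interpolation, $\sum_j\gamma_jf(\alpha_j)=0$ whenever $\deg f\le k-2$. Hence $\mathcal K(a)$ and $\mathcal K'(a')$ are orthogonal when $a+a'\ge k$. The spaces

$$\mathcal U=\mathcal K(b)\oplus\mathcal K'(b')\ \subseteq\ \mathcal V=\mathcal K(a)\oplus\mathcal K'(a')\tag{8}$$

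are therefore isotropic. They realize (2), so Lemma 4 gives the first assertion.

For an arbitrary prime power, choose a uniformly random ordered basis of $\mathbb F_q^k$. Let $\mathcal K(a)$ be spanned by its first $k-a$ vectors, and $\mathcal K'(a')$ by the last $k-a'$ vectors of the dual basis. The spaces (8) are again nested and isotropic. Each summand is uniformly distributed. By Lemma 1, each of $u_X\log q$ and $v_X\log q$ exceeds its value in (2) by an amount in $[0,2]$.

Measured in bits, the bound (3) thus does not decrease, (4) decreases by at most $2$, (5) decreases by at most $4$, and (6) increases by at most $2$. The stated quadruple satisfies the new bounds, with (5) omitted if its confidential rate is zero. Here (4) follows from (3) if both reduced rates are zero. Lemma 4 completes the proof. ∎

## V. Converse

The following lemma replaces an arbitrary entangled input to $n$ uses by a threshold law on one block. We allow infinite-dimensional systems for use in Section VI. Let $(S_i,T_i)$ be the pattern in use $i$, and put $\mathbf S=\bigcup_iS_i$ and $\mathbf T=\bigcup_iT_i$.

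**Lemma 5.** Consider a state of quantum systems $A_{ij}$, $i\in[n]$, $j\in[k]$, and of discrete classical variables $U,V$, where $U$ is a function of $V$. Suppose that $\sum_{i,j}H(A_{ij})\le nk\sigma$ with $0<\sigma<\infty$. Then there is a threshold law such that

$$\mathbb EH(A_{\mathbf S}|U)\ge n\sigma(\mathbb E|S|-u_S),\qquad \mathbb EH(A_{\mathbf T}|U)\ge n\sigma(\mathbb E|T|-u_T),\tag{9}$$

$$\mathbb E\big[H(A_{\mathbf S}|U)-H(A_{\mathbf T}|U)\big]=n\sigma\big[(\mathbb E|S|-u_S)-(\mathbb E|T|-u_T)\big].\tag{10}$$

The same law satisfies (9) and (10) with $(V,v)$ in place of $(U,u)$.

*Proof.* Write $H_U(Y|X)=H(A_Y|A_XU)$. Define

$$G_i^+=\bigcup_{l<i}S_l\cup\bigcup_{l>i}T_l,\qquad G_i^-=\bigcup_{l<i}T_l\cup\bigcup_{l>i}S_l.$$

These sets are disjoint from each other and from block $i$. They are independent of $(S_i,T_i)$. For either sign, telescoping gives

$$H_U(\mathbf S)-H_U(\mathbf T)=\sum_i\big[H_U(S_i|G_i^\pm)-H_U(T_i|G_i^\pm)\big].\tag{11}$$

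The chain rule in the appropriate order, followed by strong subadditivity, gives

$$H_U(\mathbf S)\ge\sum_iH_U(S_i|G_i^\pm),\qquad H_U(\mathbf T)\ge\sum_iH_U(T_i|G_i^\pm).\tag{12}$$

Choose uniformly an index $i$, a sign, and an ordering $\pi_1,\dots,\pi_k$ of the positions in block $i$. Averaging also over the patterns, put

$$\delta_j=\mathbb E\,H_U\big(\pi_j\,\big|\,G_i^\pm\cup\{\pi_1,\dots,\pi_{j-1}\}\big).$$

Strong subadditivity and the symmetry of the ordering give $\sigma\ge\delta_1\ge\dots\ge\delta_k$.

The sets $G_i^\pm\cup\{\pi_1,\dots,\pi_{j-1}\}$ and $G_i^\mp\cup\{\pi_{j+1},\dots,\pi_k\}$ are disjoint. By weak monotonicity, the entropies of $\pi_j$ conditioned on these two sets have a nonnegative sum. Reversing both the ordering and the sign preserves their distribution. Hence

$$\delta_j+\delta_{k+1-j}\ge0.$$

Thus $\mu_j=1-\delta_j/\sigma$ satisfies the hypotheses of Lemma 2. Call the resulting thresholds $(b,b')$.

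Repeat the construction with $V$ in place of $U$ and with the same $\theta$, and call the thresholds $(a,a')$. Conditioning on $V$ cannot increase any $\delta_j$. So $a\le b$ and $a'\le b'$, and we have a threshold law.

Given its size, $S_i$ is a uniform subset of block $i$, independent of $G_i^\pm$. The chain rule and Lemma 2 give

$$\mathbb E\,H_U(S_i|G_i^\pm)=\sum_j\Pr[|S|\ge j]\,\delta_j=\sigma\sum_j\Pr[|S|\ge j]\,(1-\mu_j)=\sigma(\mathbb E|S|-u_S).$$

The same computation applies to $T$ and to $V$. Substituting into (11) and (12) proves the lemma. ∎

*Proof of Theorem 2.* Take a sequence of codes with vanishing error and leakage. Apply Lemma 5 to the input state, with $\sigma=\log q$, $U=M_0$ and $V=M=(M_0,M_1,M_s)$. Each position belongs to $S$ with probability $\mathbb E|S|/k$, and likewise for $T$. Subadditivity therefore gives

$$\mathbb EH(A_{\mathbf S})\le n\sigma\,\mathbb E|S|,\qquad \mathbb EH(A_{\mathbf T})\le n\sigma\,\mathbb E|T|.\tag{13}$$

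The patterns are independent of the messages. From (9) and (13) we obtain

$$I(U;B^n)\le n\sigma u_S,\qquad I(U;C^n)\le n\sigma u_T,\qquad I(V;B^n)\le n\sigma v_S.\tag{14}$$

Using (10) as well,

$$\begin{aligned}I(U;C^n)+I(V;B^n|U)&=\mathbb EH(A_{\mathbf T})+\mathbb E\big[H(A_{\mathbf S}|U)-H(A_{\mathbf T}|U)\big]-\mathbb EH(A_{\mathbf S}|V)\\&\le n\sigma(v_S-u_S+u_T).\end{aligned}\tag{15}$$

By Fano's inequality, $\log|M|=O(n)$. The same inequality turns (14) and (15) into (3) and (4) for the rates divided by $\sigma$, up to $o(1)$.

Continuity of the conditional entropy [29] gives $I(M_s;C^n|M_0)=o(n)$. This bound involves only $|M_s|$ and the leakage. Hence $I(V;C^n|U)\le\log|M_1|+o(n)$. Fano's inequality gives $I(V;B^n|U)\ge\log|M_1|+\log|M_s|-o(n)$. Subtracting, and applying (10) to both $U$ and $V$, we find

$$\log|M_s|-o(n)\le I(V;B^n|U)-I(V;C^n|U)=n\sigma\big[(v_S-u_S)-(v_T-u_T)\big].$$

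This is (5).

Now let the channel be lossless, so that $\mathbf S$ and $\mathbf T$ partition the input. Given $V$, the input is a mixture of $|M_d|$ pure states. The Araki–Lieb inequality and (10) give

$$\log|M_d|\ge\mathbb E\big[H(A_{\mathbf T}|V)-H(A_{\mathbf S}|V)\big]=n\sigma\big[(\mathbb E|T|-v_T)-(\mathbb E|S|-v_S)\big].$$

Since $D=S$, this is (6). The set of threshold laws is compact, so passing to a subsequence removes the $o(1)$ terms. ∎

*Proof of Theorem 3.* Since $|T|=k-|S|$, direct substitution gives

$$\Phi(j)+\Phi(k-j)=\Phi(k),\qquad \mathbb E\big[(|S|-j)^+-(|T|-j)^+\big]=\Phi(k)-\Phi(j).$$

Put $x=(k-b',\ k-a',\ a,\ b)$. The constraints on the thresholds become $0\le x_1\le x_2\le x_3\le x_4\le k$. The right-hand sides of (5) and (6) become $\mathbb E\operatorname{gain}(x)$ and $\mathbb E\operatorname{fall}(x)$. When $R_0=R_1=0$, conditions (3) and (4) are redundant. Theorems 1 and 2 and Lemma 3 now give the upper bound on $P(R)$, with equality for $q\ge k$.

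The quantum capacity is the regularized coherent information [6]. For any input to $n$ uses, the coherent information is $\mathbb E[H(A_{\mathbf S})-H(A_{\mathbf T})]$. By (10) with constant $U$, it equals

$$n\sigma\,\mathbb E\big[\Phi(b)-\Phi(k-b')\big]\le n\sigma\,\Delta_1(\Phi).\tag{16}$$

For $q\ge k$, (S1) shows that a state $\rho(\mathcal U,y)$ from (8) attains this bound in one use. The remaining assertions for $q\ge k$ follow from Lemma 3.

For $q<k$, the random version of (8) attains (16) to within $2$ bits on average. If $R\ge2$, apply Theorem 1 at randomness rate $R-2$. Since $\Lambda_\Phi$ is $1$-Lipschitz, at most $6$ bits are lost. If $R<2$, take a quadruple with $x_2=x_3$ and gain $\Delta_1(\Phi)$. Then $a+a'=k$, so $\mathcal V=\mathcal V^\perp$. By (1), the right-hand side of (6) is exactly zero. Lemma 4 gives $P(0)\ge\Delta_1(\Phi)\log q-4$, and again at most $6$ bits are lost. ∎

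**Remark.** If Alice may send only computational basis states, then every $\delta_j$ is nonnegative, which forces $a'=b'=k$. Her confidential rate is then at most $\Delta_1(\Phi)\log q$, however much randomness she has. On a lossless channel, therefore, neither randomness alone nor superposition alone gives more than one rise of $\Phi$. The second rise requires both.

## VI. Asymptotic Analysis of Fading Optical Channels

One use of a *block-fading pure-loss channel* carries $L$ bosonic modes. A transmissivity $\eta\in[0,1]$ is drawn independently for each use and applies to all $L$ modes. Each mode meets the vacuum at a beam splitter. Bob receives the transmitted light and Charlie the reflected light. Both learn $\eta$, and Alice does not. The average input may contain at most $N$ photons per mode.

We define $Q$ and $P(R)$ subject to this constraint; see [30] for the energy-constrained quantum capacity. Put

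$$\varphi(x)=\mathbb E\min\{\eta,x\}-\mathbb E\min\{1-\eta,x\}\quad(0\le x\le1),\qquad E=LN\log\frac1N.$$

**Theorem 4.** Let $0<N\le1/16$ and $LN\ge1$. For every law of $\eta$ and every $r\in[0,\infty]$,

$$\frac QE=\Delta_1(\varphi)+O(\xi),\qquad \frac{P(rE)}E=\Lambda_\varphi(r)+O(\xi),\qquad \xi=\frac{\log\log(1/N)}{\log(1/N)}+\frac1{\sqrt{LN}}.$$

The implied constants are absolute.

*Proof.* We compare the optical channel with two lossless erasure channels. The following estimate serves for both.

Suppose that $|\Phi(j)-k\varphi(j/k)|\le e$ for all $j$. The function $\varphi$ is $1$-Lipschitz, so rounding the four arguments in Definition 1 gives $|\Lambda_\Phi(kr)-k\Lambda_\varphi(r)|\le4e+4$. The inner maximum in the definition of $\Lambda_\varphi$ lies in $[0,1]$, so $|c\Lambda_\varphi(r/c)-\Lambda_\varphi(r)|\le|c-1|$ for $c>0$. Taking $c=k\sigma/E$, we obtain

$$\Big|\frac\sigma E\,\Lambda_\Phi\Big(\frac{rE}\sigma\Big)-\Lambda_\varphi(r)\Big|\le|c-1|+\frac{c\,(4e+4)}k.\tag{17}$$

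**Direct part.** Let $k=\lfloor LN\rfloor$, and let $q$ be the power of two with $1/(2N)<q\le1/N$. Represent each of $k$ qudits by one photon in $q$ modes. This uses at most $L$ modes and at most $LN$ photons.

On these inputs the channel is a lossless erasure channel. Given $\eta$, the size $|S|$ is binomial with parameters $(k,\eta)$. Knowledge of $\eta$ does not help either receiver, since each could sample it from his own pattern.

We may take $e=\sqrt k$, because $2\,\mathbb E\big||S|-k\eta\big|\le\sqrt k$. With $\sigma=\log q$ we have $c=1+O(\xi)$. The bounds of Theorem 3 for arbitrary prime powers, together with (17), give both lower bounds.

**Converse part.** Now let $k=\lceil\log(1/N)\rceil$. Split every mode evenly into $k$ modes, by the isometry that maps the coherent state $|\alpha\rangle$ to $|\alpha/\sqrt k\rangle^{\otimes k}$. Let position $j$ consist of the $j$-th parts of all $L$ modes. Pure codewords remain pure.

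Thermal states maximize entropy at given mean energy. So the hypothesis of Lemma 5 holds with

$$\sigma=L\,g(N/k),\qquad g(x)=(1+x)\log(1+x)-x\log x.$$

Up to a passive unitary and vacuum modes, any $s$ positions hold the output of the pure-loss channel with transmissivity $s/k$.

Consider the lossless erasure channel on these positions with $|S|=\lceil k\eta\rceil$. Its Bob can simulate the optical Bob: he samples $\eta$ given $|S|$, recombines his positions and attenuates. The optical Charlie can simulate its Charlie: he attenuates to $|T|/k\le1-\eta$, splits the light evenly and draws a uniform set $T$ of that size. Every optical code is thus at least as reliable and as secret on this erasure channel.

The proof of Theorem 2 used the dimension only through the entropy bound $\sigma$. Hence $P(R)\le\sigma\Lambda_\Phi(R/\sigma)$.

Likewise, data processing and the coherent-information converse give $Q\le\sigma\Delta_1(\Phi)$ through (16). If the encoder leaves the reference and the input in a mixed state, let $U$ label a pure-state decomposition. Convexity of the coherent information and (10) then give the same bound.

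Here we may take $e=2$. Since $g(x)=x\log(1/x)+O(x)$ for $x\le1$, we again have $c=1+O(\xi)$. Inequality (17) gives both upper bounds. ∎

**Corollary 2.** Suppose that $\Pr[\eta<1/2]>\Pr[\eta>1/2]$ and $\Delta_1(\varphi)>0$. As $N\to0$ and $LN\to\infty$,

$$\frac PQ\longrightarrow\frac{\Delta_2(\varphi)}{\Delta_1(\varphi)}\in(1,2].$$

*Proof.* The right derivative of $\varphi$ is $\Pr[\eta>x]-\Pr[1-\eta>x]$. It is right-continuous and negative at $x=1/2$. Also $\varphi(x)+\varphi(1-x)=\varphi(1)$. So $\varphi$ is strictly decreasing in a neighbourhood of $1/2$.

Take an interval of largest rise. If it overlaps that neighbourhood, deleting the overlap increases the gain. Otherwise its mirror image is disjoint from it and has the same rise. In both cases $\Delta_2(\varphi)>\Delta_1(\varphi)$. ∎

For instance, let $\eta=1$ with probability $1/3$ and $\eta=1/3$ otherwise. In this limit $Q/E\to1/9$ and $P(rE)/E\to\min\{1/9+r,\ 2/9\}$.

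## VII. Conclusion

For permutation-invariant erasures with prime-power dimension $q\ge k$, stabilizer codes attain the whole region of public, private and confidential rates. On lossless channels they also use the least possible randomness, and the confidential capacity climbs from $Q$ to $P$ along an explicit concave curve. The same curve describes block-fading optical loss to leading order in the photon-starved limit.

Two questions remain open. For $q<k$ we have in general located the region only to within a constant. For channels that lose qudits, Proposition 1 shows that inner codes spanning several blocks can save randomness, and we have not determined the optimal trade-off.

## Appendix A: Proof of Lemmas

*Proof of Lemma 1.* Each nonzero vector lies in $\mathcal Z$ with probability at most $q^{-c}$. The space $\mathcal Y$ has fewer than $q^e/(q-1)$ lines, which gives the first bound. The second bound is the first one applied to the annihilators. The inequality $\dim(\mathcal Z\cap\mathcal Y)\ge(e-c)^+$ always holds. Finally,

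$$\mathbb E|\mathcal Z\cap\mathcal Y|\le1+q^{e-c}\le2q^{(e-c)^+},$$

and Jensen's inequality gives the last bound. ∎

*Proof of Lemma 2.* The hypotheses imply $0\le\mu_j\le2$. By monotonicity, $a<j$ if and only if $\mu_j>\theta$, which has probability $\min\{\mu_j,1\}$. Similarly, $a'<j$ has probability $(\mu_j-1)^+$. The two probabilities sum to $\mu_j$.

If $a=k$, then $a+a'\ge k$ trivially. Otherwise $\mu_{a+1}>\theta$. Then $\mu_{k-a}\le2-\mu_{a+1}<2-\theta$, so $a'\ge k-a$. ∎

*Proof of Lemma 3.* The function $\Lambda_F$ is a minimum of affine functions with slopes in $[0,1]$. It is therefore concave, nondecreasing and $1$-Lipschitz.

Let $m(\lambda)$ be the inner maximum in its definition. Taking $x_2=x_3$ shows that $m(\lambda)\ge\Delta_1$ for all $\lambda\ge0$, and $m(1)=\Delta_1$. Hence $\Lambda_F(0)=\Delta_1$. Taking $\lambda=0$ gives $\Lambda_F(r)\le\Delta_2$. Equality holds once $r$ exceeds the fall of a quadruple with the largest gain. The bound $\Delta_2\le2\Delta_1$ is immediate.

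By linear programming duality, the maximum in (a) equals $\min_{\lambda\ge0}[\lambda r+m(\lambda)]$. Values $\lambda>1$ do no better than $\lambda=1$, which proves (a).

For (b), suppose first that the sign pattern does not occur. Then one interval contains all positive increments and no negative one, so $\Delta_1=\Delta_2$. Suppose next that it occurs. An interval of largest rise then either contains a negative increment or misses a positive one. Deleting the former, or adding the latter as a second interval, increases the gain. ∎

## Appendix B: Proof of Proposition 1

Let $k=9$. Let $(|S|,|T|)$ take the values

$$(9,0),\quad(7,2),\quad(0,3),\quad(0,8),\quad(0,5)$$

with probabilities $\frac1{12},\frac2{12},\frac1{12},\frac2{12},\frac6{12}$. Then $\mathbb E|T|-\mathbb E|D|=-1/6$. Define

$$f_X(j)=12\,\mathbb E\big[(|X|-j)^+-(|T|-j)^+\big].$$

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
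|---|---|---|---|---|---|---|---|---|---|---|
| $f_S$ | −30 | −22 | −14 | −8 | −3 | 2 | 1 | 0 | 1 | 0 |
| $f_D$ | 2 | 1 | 2 | 1 | −1 | 3 | 1 | 0 | 1 | 0 |

Conditions (5) and (6) read

$$12R_s\le\mathbb E\big[f_S(a)-f_S(b)+f_S(a')-f_S(b')\big],\qquad 12R_d\ge-2+\mathbb E\big[f_D(a)+f_D(a')\big].$$

The table shows that $f_S(a)-f_S(b)-\frac12f_D(a)\le\frac12$ whenever $a\le b$. Every point of $\mathcal P$ therefore satisfies

$$R_s\le\tfrac16+\tfrac12R_d.\tag{18}$$

We now build an inner code on two blocks from the Reed–Solomon codes of Section IV. The quotient of $\mathcal K(5)\oplus\mathcal K(5)$ by $\mathcal K(8)\oplus\mathcal K(8)$ has dimension six. Suppose that $X$ has $s_1$ and $s_2$ positions in the two blocks. By (7), the vectors supported on $X$ have an image of dimension $e_1+e_2$ in the quotient, where $e_i=\min\{(s_i-5)^+,3\}$.

By Lemma 1, a random three-dimensional subspace meets this image in dimension $(e_1+e_2-3)^+$, except with probability at most $1/(q-1)$. There are $2^{18}$ sets $X$, so for $q\ge2^{19}$ one subspace works for all of them. Its preimage $\mathcal J$ satisfies

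$$\dim\mathcal J_X=(s_1-8)^++(s_2-8)^++(e_1+e_2-3)^+.$$

Over two independent uses, the expectations are

$$\mathbb E\dim\mathcal J_S=\frac{24+15}{144},\qquad \mathbb E\dim\mathcal J_T=\frac{12}{144},\qquad \mathbb E\dim\mathcal J_D=\frac{24+17}{144}.$$

Construct $\mathcal J'$ from $\mathcal K'$ in the same way. Since $5+5\ge9$, the space $\mathcal V=\mathcal J\oplus\mathcal J'$ is isotropic. Apply Lemma 4 to the two-use channel, with this $\mathcal V$ and with $\mathcal U=0$. Per single use, and in units of $\log q$, it achieves

$$R_s=\frac{39-12}{144}=\frac{27}{144},\qquad R_d=-\frac16+\frac{41-12}{144}=\frac5{144}.$$

At this $R_d$, inequality (18) allows only $R_s\le53/288<27/144$. ∎
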